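# Facets of the graph declawing polytope: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** The declawing polytope of a graph is the convex hull of the incidence vectors of its claw-free induced subgraphs. Fragoso, de Sousa Filho and Protti described five families of facets of this polytope, given by trivial, claw, star, lantern, and binary star inequalities, with exceptions in the last two families. We give a short, self-contained proof for all five. One count replaces the inductive validity proofs, and one list of five claws decides exactly when a lantern or binary star inequality induces a facet. The published statements on the first four families are recovered in full. The published facet condition for binary stars misses an exception, as a nine-vertex graph shows, and we prove the correct necessary and sufficient condition.

**Keywords** Graph declawing problem · Claw-free graphs · Facets · Lifting

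## 1 Introduction

A *claw* is an induced copy of $K_{1,3}$, and a set of vertices of a graph $G$ is *claw-free* if it contains no claw. The *Graph Declawing Problem* (GDP) asks for a smallest set of vertices whose complement is claw-free. It is NP-hard by the theorem of Lewis and Yannakakis (1980).

Fragoso et al. (2021) study the associated polytope. Their main result, stated as their Theorems 1–5, is that five families of inequalities are valid and, with listed exceptions, induce facets. They obtain validity through five inductions with integer rounding. For the facet property, they treat lanterns and binary stars separately, with six and three cases for an outside vertex adjacent to many leaves. We know of no other proof. Hosseinian and Butenko (2019) study the analogous polytope for induced subgraphs with no induced three-vertex path, including inequalities arising from stars and double stars.

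Our proof rests on two observations. First, a claw-free set containing the center of a star contains at most two of its leaves. This gives validity without induction or rounding, and it identifies all sets attaining equality. Second, when an outside vertex is not already handled by the star case, it suffices to test it against one or two short paths. Only five claws can then arise, and the same list serves lanterns and binary stars.

The result is as strong as the published one, except that the facet assertion of their Theorem 5 is false as printed and needs one more exception. We prove that assertion in every instance in which it is true. We also prove that each exception, for lanterns and for binary stars, really destroys the facet.

The inequalities and the sets used as witnesses are due to Fragoso et al. (2021). So are the proof of Theorem 1, the exchange of one leaf for another, and the choice of witnesses for an outside vertex in Theorem 2. Lemma 1 is a standard argument, the zero-coefficient case of sequential lifting (Padberg 1973; Nemhauser and Trotter 1974), and we include its proof.

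Section 2 introduces the polytope. Section 3 treats stars, lanterns, and binary stars, and gives the counterexample. Section 4 concludes.

## 2 The graph declawing polytope

Let $G$ be a finite simple graph with $n$ vertices. We write $N(v)$ for the neighborhood of $v$, $e_v$ for its unit vector, $\chi^T$ for the incidence vector of a set $T$, and $T+v$ for $T\cup\{v\}$. A claw with center $c$ is written $(c;p,q,r)$. Put $x(T)=\sum_{v\in T}x_v$. The *GDP polytope* is

$$P=\operatorname{conv}\{\chi^T \mid T\subseteq V(G)\text{ is claw-free}\}.$$

It contains $0$ and every $e_v$, so $\dim P=n$.

Consider a valid inequality $w^\top x\le\beta$ with support $W=\{v\mid w_v\ne0\}$, where $|W|\ge2$. A set $T\subseteq W$ is *tight* if it is claw-free and $w^\top\chi^T=\beta$. A *direction* is the difference of the incidence vectors of two tight sets. A vertex $v\notin W$ is *blocked* if $T+v$ contains a claw for every tight set $T$.

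**Lemma 1** *Suppose that there are $|W|-1$ linearly independent directions and exactly $r$ blocked vertices. Then the inequality induces a face of dimension $n-1-r$. In particular, it induces a facet if and only if no vertex is blocked.*

*Proof* If a claw-free set $S$ attains equality, then $S\cap W$ is tight, so $S$ contains no blocked vertex. The face therefore satisfies $r+1$ independent equations: $w^\top x=\beta$, and $x_v=0$ for each blocked $v$.

For each unblocked $v\notin W$, there is a tight $T$ such that $\chi^{T+v}$ and $\chi^T$ both lie in the face. Their difference is $e_v$. These $n-|W|-r$ unit vectors and the given directions are linearly independent, so the dimension is at least $n-1-r$. □

### 2.1 Trivial inequalities

**Theorem 1** *For every vertex $v$, the inequalities $x_v\ge0$ and $x_v\le1$ are valid and induce facets of $P$.*

*Proof* Validity is clear, and sets of at most two vertices are claw-free. The first face contains the $n$ affinely independent points $0$ and $e_u$, $u\ne v$. The second contains their translates by $e_v$. □

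## 3 Facets from stars and unions of two stars

### 3.1 Claw and star inequalities

**Definition 1** A *star subgraph* $S_k$, $k\ge3$, is an induced copy of $K_{1,k}$. Its center is denoted by $c$ and its set of leaves by $I_k$.

**Theorem 2** *For a star subgraph $S_k$, consider the star inequality*

$$x(I_k)+(k-2)x_c\le k,\tag{1}$$

*which for $k=3$ is the claw inequality. Then:*

1. *It is valid for $P$. Its tight sets are $I_k$ and the sets $\{c,i,j\}$ with distinct $i,j\in I_k$.*
2. *It has $k$ linearly independent directions and no blocked vertex, so it induces a facet of $P$.*

*Proof* 1. For a set avoiding $c$, inequality (1) says that the set has at most $k$ leaves. For a set containing $c$, it says that the set has at most two leaves. This gives both assertions.

2. Fix $a\in I_k$. For any other leaf $i$, choose a third leaf $h$. The tight sets $\{c,h,i\}$ and $\{c,h,a\}$ give the direction $e_i-e_a$. These $k-1$ directions are independent, and $\chi^{\{c,h,a\}}-\chi^{I_k}$ is independent of them because it involves $c$.

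Let $v$ lie outside $S_k$. If $I_k+v$ contains a claw, its center is $v$, so $v$ has distinct neighbors $i,j\in I_k$. The four vertices $c,i,v,j$ then lie on a cycle and do not form a claw. Hence $v$ is not blocked, and Lemma 1 applies. □

### 3.2 Unions of two stars

**Definition 2** Let $k>\ell\ge3$. Consider an induced subgraph of $G$ consisting of an independent set $I=I_\ell\cup I_k$ and two further, nonadjacent vertices $c_1,c_2$, whose neighborhoods in $I$ are $I_\ell$ and $I_k$, of sizes $\ell$ and $k$. Put

$$A=I_\ell\cap I_k,\qquad B=I_k\setminus I_\ell,\qquad D=I_\ell\setminus I_k.$$

The subgraph is a *lantern* if $D=\emptyset$, and a *binary star* if $D$ consists of a single vertex $d$.

In both cases $|A|\ge2$ and $|B|=k-\ell+|D|\ge1+|D|$. The *lantern inequality* and the *binary star inequality* have the common form

$$x(I)+(\ell-2)x_{c_1}+(k-\ell)x_{c_2}\le|I|,\tag{2}$$

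with $|I|=k$ and $|I|=k+1$, respectively.

**Lemma 2** *For a lantern or a binary star, inequality (2) is valid for $P$. Its tight sets are exactly:*

- (i) *the sets $B\cup T$, where $T$ is tight for the star $S_\ell$ on $I_\ell+c_1$;*
- (ii) *the sets $M_{ij}=D\cup\{c_1,c_2,i,j\}$ with distinct $i,j\in I_k$, where $\{i,j\}$ must meet $B$ if $D\ne\emptyset$.*

*Moreover, (2) has $|I|+1$ linearly independent directions, so it induces a facet if and only if no vertex is blocked.*

*Proof* Let $S\subseteq I\cup\{c_1,c_2\}$ be claw-free. If $c_2\notin S$, then (2) reduces to the sum of the star inequality of $S_\ell$ and the bounds $x_b\le1$, $b\in B$. Equality gives the sets (i), which are claw-free because the vertices of $B$ are isolated in them.

If $c_2\in S$, then $S$ has at most two vertices in $I_k$. The left side of (2) is therefore at most

$$(2+|D|)+(\ell-2)+(k-\ell)=|I|,$$

with equality exactly when $S$ has the form $M_{ij}$. Such a set contains a claw centered at $c_1$ if $D\neq\emptyset$ and $i,j\in A$. Otherwise it induces maximum degree at most two and is claw-free.

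By Theorem 2, the sets (i) give $\ell$ independent directions supported on $I_\ell+c_1$. Fix $a\in A$. For each $b\in B$, choose $h\in I_k\setminus\{a,b\}$, taking $h\in B$ if $D\ne\emptyset$. Then $M_{hb}$ and $M_{ha}$ give the direction $e_b-e_a$. Finally, a set (ii) and a set (i) give a direction involving $c_2$. Each added direction involves a new coordinate, so these $\ell+|B|+1=|I|+1$ directions are independent. Lemma 1 applies. □

It remains to find the blocked vertices.

**Lemma 3** *Let $v$ be blocked for (2). Then $v$ has a neighbor $b\in B$ such that, for every $j\in I_k\setminus\{b\}$, one of the following is a claw. For a lantern, the entries containing $d$ are omitted.*

$$j\in A:\qquad (j;c_1,c_2,v),\quad (c_1;j,d,v),\quad (v;b,j,d);\tag{3}$$

$$j\in B:\qquad (v;b,j,c_1),\quad (v;b,j,d).\tag{4}$$

*Proof* By Theorem 2, the star $S_\ell$ has a tight set $T$ with $T+v$ claw-free. If $v$ had no neighbor in $B$, then adding $B$ would add only isolated vertices, and $v$ would not be blocked. So choose $b\in B\cap N(v)$.

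The tight set $M_{bj}$ induces the path $b\,c_2\,j\,c_1\,d$ if $j\in A$, and the two disjoint paths $b\,c_2\,j$ and $c_1\,d$ if $j\in B$, with $d$ omitted for a lantern. The set $M_{bj}+v$ contains a claw, which must use $v$. If $v$ is its center, the leaves form an independent triple in these paths. If $v$ is a leaf, the other vertices form a three-vertex subpath whose ends are nonadjacent to $v$, and this excludes $b\,c_2\,j$. The possibilities that remain are those in (3) and (4). □

### 3.3 Lantern inequalities

**Theorem 3** *For a lantern subgraph of $G$:*

1. *Inequality (2) is valid for $P$.*
2. *It fails to induce a facet of $P$ if and only if $k=\ell+1$ and some vertex outside the lantern is adjacent to all of $I$ and to neither $c_1$ nor $c_2$.*

*Proof* By Lemma 2, we only need to identify the blocked vertices.

Let $v$ be blocked, with $b$ as in Lemma 3. By (3), $v$ is adjacent to all of $A$ and to neither center. No claw in (4) is then possible, so $B=\{b\}$. Hence $k=\ell+1$ and $I\subseteq N(v)$.

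Conversely, suppose that $k=\ell+1$ and that $v$ has the stated adjacencies. Each tight set (i) contains at least three vertices of $I$, which form a claw with $v$. Since $|B|=1$, each tight set (ii) contains some $j\in A$, giving the claw $(j;c_1,c_2,v)$. Thus $v$ is blocked. □

### 3.4 Binary star inequalities

**Theorem 4** *For a binary star subgraph of $G$:*

1. *Inequality (2) is valid for $P$.*
2. *It fails to induce a facet of $P$ if and only if some vertex $v$ outside the binary star satisfies one of the following:*
   - (a) $I\subseteq N(v)$;
   - (b) $N(v)\cap I=B$, $c_1\in N(v)$, *and* $k\ge\ell+2$.

*Proof* Again, by Lemma 2, we only need to identify the blocked vertices.

Let $v$ be blocked. Since $|B|\ge2$, list (4) shows that $B\subseteq N(v)$ and that $v$ is adjacent to $d$ or to $c_1$.

If $v$ is adjacent to $d$, the middle claw in (3) is impossible. Both of the others contain the edge $vj$, so $A\subseteq N(v)$ and (a) holds.

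Otherwise $v$ is adjacent to $c_1$ and not to $d$. Only the middle claw in (3) is possible, so $N(v)\cap I=B$. As $I$ is tight, $I+v$ contains a claw. Thus $k-\ell+1=|B|\ge3$, and (b) holds.

Conversely, every tight set contains at least three vertices of $I$, so (a) implies that $v$ is blocked. Suppose that (b) holds. Each tight set (i) contains $B$, three vertices of which form a claw with $v$. Each tight set (ii) is $M_{bj}$ for some $b\in B$. Adding $v$ creates the claw $(c_1;j,d,v)$ if $j\in A$, and $(v;b,j,c_1)$ if $j\in B$. Thus $v$ is blocked. □

Theorem 5 of Fragoso et al. (2021) lists only exception (a). The next example shows that (b) cannot be dropped.

**Example** Let $G$ have the nine vertices $c_1,c_2,v,a_1,a_2,b_1,b_2,b_3,d$, and exactly the edges given by

$$N(c_1)=\{a_1,a_2,d,v\},\quad N(c_2)=\{a_1,a_2,b_1,b_2,b_3\},\quad N(v)=\{c_1,b_1,b_2,b_3\}.$$

Then $G-v$ is a binary star with $\ell=3$ and $k=5$. The only outside vertex, $v$, satisfies (b) and not (a). By Lemma 1, the inequality $x(I)+x_{c_1}+2x_{c_2}\le6$ induces a face of dimension $7$, whereas a facet has dimension $8$. The gap in the published proof is in case b) of its final case analysis, which would make $M_{b_1a_1}+v$ claw-free. That set contains the claw $(c_1;a_1,d,v)$.

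## 4 Conclusions

Trivial, claw, and star inequalities always induce facets of the GDP polytope. Lantern and binary star inequalities do so exactly when the exceptional vertices of Theorems 3 and 4 are absent. The proofs show that these are precisely the blocked vertices, so by Lemma 1 each of them lowers the dimension of the face by exactly one.

## References

Fragoso FC, de Sousa Filho GF, Protti F (2021) Declawing a graph: polyhedra and Branch-and-Cut algorithms. *J Comb Optim* 42:85–124

Hosseinian S, Butenko S (2019) Polyhedral properties of the induced cluster subgraphs. arXiv:1904.12025

Lewis JM, Yannakakis M (1980) The node-deletion problem for hereditary properties is NP-complete. *J Comput Syst Sci* 20(2):219–230

Nemhauser GL, Trotter LE (1974) Properties of vertex packing and independence system polyhedra. *Math Program* 6:48–61

Padberg MW (1973) On the facial structure of set packing polyhedra. *Math Program* 5:199–215
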